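# Incrementally Stable Compositional Abstractions of Small-Gain Networks and Their Optimal Worst-Case Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite approximately bisimilar abstractions of networks are built from incremental stability, but the usual constructions lose that property: rounding creates equilibria and cycles that the network does not have. This paper determines the worst-case cost of keeping it. We consider discrete-time components with state set $[-1,1]^n$, finitely many external inputs, and Lipschitz gain $\lambda<1$ in the infinity norm. Let $\alpha=1/(1-\log_2(1+\lambda))$. We construct local abstractions with fewer than $2^n\varepsilon^{-n\alpha}$ states whose interconnection, on any graph, is incrementally stable and $\varepsilon$-approximately bisimilar to the concrete one. Conversely, for each $n,\lambda,\varepsilon$ there is a component, with many internal inputs, that needs $\varepsilon^{-n\alpha}$ states merely to have a unique, $\varepsilon$-accurate abstract equilibrium in every interconnection. The construction is exactly optimal in the worst case when $\varepsilon$ is a power of $(1+\lambda)/2$. For $\lambda\ge1/2$, a scalar component with three internal inputs needs as many bits up to a logarithmic factor. This cost comes from compositionality: a fixed network has incrementally stable monolithic abstractions within a polylogarithmic factor of the size of a grid.

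**Keywords:** Symbolic control, Compositional abstraction, Incremental stability, Lower bounds

## 1. Introduction

Symbolic control replaces a continuous system by a finite one on which verification and synthesis can be automated (Tabuada, 2009). The closest link in common use between the two is approximate bisimulation (Girard and Pappas, 2007). It is typically obtained by rounding the dynamics to a grid and using incremental stability to keep the rounding errors from accumulating (Pola et al., 2008).

For large systems, the components are abstracted separately and the abstractions are then interconnected. Tazaki and Imura (2008) did this for linear components. Pola et al. (2016) and Swikir and Zamani (2019) treated nonlinear ones under small-gain conditions. Belamfedel Alaoui et al. (2022) defined incremental input-to-state stability ($\delta$-ISS) for general transition systems. They used it, with a gain inequality and the approximate composition of Saoud et al. (2021), to pass approximate bisimilarity from components to networks. Saharsh et al. (2026) extended that approach to stochastic systems.

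These results do not guarantee that the abstraction inherits their hypothesis. A grid abstraction of a $\delta$-ISS network can have several equilibria for the same input, so two copies of it can disagree forever. This matters when a symbolic controller is replicated or restarted, because its decisions depend on the exact abstract state. The same defect is familiar as dead bands and limit cycles in digital filters (Claasen et al., 1976). Abstractions whose states are recent input sequences avoid it (Le Corronc et al., 2013; Zamani et al., 2015), but in a network they must remember the inputs of a whole upstream neighbourhood. To our knowledge, no lower bound was known on the additional cost of a stable abstraction.

This paper finds the optimal worst-case size for components with finite input sets and Lipschitz gain $\lambda<1$ on a cube. A grid needs about $((1-\lambda)\varepsilon)^{-n}$ states per component. We show that a stable compositional abstraction needs, in the worst case and up to a factor $2^n$,

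$$
\varepsilon^{-n\alpha},\qquad \alpha=\frac1{1-\log_2(1+\lambda)}\in\Big[\frac1{1-\lambda},\frac{2\ln2}{1-\lambda}\Big].
$$

The small-gain factor $1/(1-\lambda)$ thus moves from the base to the exponent. Theorem 1 gives the construction, which itself satisfies a small-gain condition. Theorem 2 gives the matching lower bound, using a component that depends on $\varepsilon$ and has many internal inputs. That bound covers nondeterministic abstractions and assumes only unique and accurate equilibria. Theorem 3 gives a slightly weaker bound for a three-input median element. Theorem 4 shows that the exponent returns to the state dimension for monolithic abstractions of a fixed system.

## 2. Preliminaries and problem statement

**Notations:** We write $\|\cdot\|$ for the infinity norm and $\mathbf 1_A$ for the indicator of $A$. The median of three numbers is $\operatorname{med}$, and $\operatorname{sat}(y)=\operatorname{med}(-1,1,y)$. The map $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}(0)=1$. Throughout, $\lambda,\varepsilon\in(0,1)$ and

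$$
\rho=\frac{1+\lambda}2,\qquad \alpha=\alpha(\lambda)=\frac{\ln 2}{\ln(1/\rho)},\qquad L=\Big\lceil\frac{\ln\varepsilon}{\ln\rho}\Big\rceil,\qquad K=\frac{\ln\varepsilon}{\ln\lambda}.
$$

Hence $\alpha>1$, $2\rho^\alpha=1$, $\rho^L\le\varepsilon<\rho^{L-1}$ and $2^L<2\varepsilon^{-\alpha}$.

### 2.1 Transition system

**Definition 1.** A transition system is a tuple $S=(X,U,W,\Delta,H)$. Here $X$, $U$ and $W$ are the sets of states, external inputs and internal inputs. The successor set $\Delta(x,w,u)\subseteq X$ is nonempty, and $H:X\to\mathbb R^n$ is the output map. Every state is initial.

The system is *deterministic* if every successor set is a singleton. It is *closed* if it has no internal input, and we then omit $w$. An *equilibrium* of a closed system for the input $u$ is a state with $x\in\Delta(x,u)$.

### 2.2 Approximate bisimulation relations

**Definition 2.** Closed systems $S$ and $\hat S$ with the same input set are *$\varepsilon$-bisimilar* if there is a relation $\mathcal R\subseteq X\times\hat X$ such that:

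- (i) every state of either system is related to a state of the other;
- (ii) related states have outputs within $\varepsilon$;
- (iii) for related states and any input $u$, every $u$-successor of either state is related to a $u$-successor of the other.

For deterministic systems, this gives both $(\varepsilon,0)$-approximate bisimilarity and its alternating version in the sense of Belamfedel Alaoui et al. (2022). Our problem is to find the least number of states per component for which composed abstractions can be $\varepsilon$-bisimilar to the network and also incrementally stable. Section 4.1 makes this precise.

## 3. Incremental input-to-state stability for finite transition systems

External input sets are finite and carry the discrete metric $\mathbf d_U$. Let $\mathbf x(k,x,\mathbf u)$ be the state reached at time $k$ from $x$ under the input signal $\mathbf u$.

**Definition 3.** A closed deterministic system with a metric $\mathbf d$ on its states is *$\delta$-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all $x,x',\mathbf u,\mathbf u',k$,

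$$
\mathbf d\big(\mathbf x(k,x,\mathbf u),\mathbf x(k,x',\mathbf u')\big)\le\beta(\mathbf d(x,x'),k)+\gamma\Big(\max_{j<k}\mathbf d_U(\mathbf u(j),\mathbf u'(j))\Big),
$$

where the last term is zero for $k=0$. It has *merging time* at most $k$ if $\mathbf x(k,x,\mathbf u)$ is independent of $x$ for every $\mathbf u$.

Finite systems with finite merging time correspond to the definite automata of Perles et al. (1963).

**Proposition 1.** A finite, closed, deterministic system is $\delta$-ISS if and only if its merging time is finite. In that case each constant input has exactly one equilibrium, which every trajectory reaches.

*Proof.* See Appendix A.1. $\square$

In particular, $\delta$-ISS of a finite system does not depend on the metric.

## 4. Compositional stable abstractions for interconnected systems

### 4.1 Interconnected system

A *component* $\Sigma$ of dimension $n$ with $p$ ports is a system

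$$
x^+=f(x,w,u),\qquad x,x^+\in[-1,1]^n,\quad w=(w_1,\dots,w_p),\quad u\in U,
$$

with $U$ finite and $H(x)=x$. Each $w_r$ ranges over a cube $[-1,1]^{n_r}$. A *network* has finitely many nodes, each carrying a component. Each port reads the state of a node of matching dimension. Self-loops and repeated neighbours are allowed.

**Assumption 1.** Every component has *gain* $\lambda$, meaning that

$$
\|f(x,w,u)-f(x',w',u)\|\le\lambda\max\{\|x-x'\|,\|w-w'\|\}.
$$

With the Lipschitz estimates of Belamfedel Alaoui et al. (2022), their gain inequality implies $L^x+L^{u^{int}}<1$, and hence an inequality of this form. Under Assumption 1 every network is a contraction, so it has exactly one equilibrium for each constant input.

An *abstract component* has a finite state set $Q$, an output map $Q\to\mathbb R^n$, and the same external inputs. Its ports read the abstract states of its neighbours. It may be nondeterministic, so approximate composition is included.

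**Definition 4.** Let all ports of $\Sigma$ have dimension $n$. For a network $S$ of copies of $\Sigma$, let $\hat S$ be the identically wired network of copies of an abstract component $\hat\Sigma$.

- $\hat\Sigma$ is an *$\varepsilon$-stable abstraction* if it is deterministic and, for every $S$, the network $\hat S$ is $\delta$-ISS and $\varepsilon$-bisimilar to $S$.
- $\hat\Sigma$ is an *$\varepsilon$-faithful abstraction* if, for every $S$ and every constant input, $\hat S$ has exactly one equilibrium, and its output is within $\varepsilon$ of the equilibrium of $S$.

**Proposition 2.** Every $\varepsilon$-stable abstraction is $\varepsilon$-faithful.

*Proof.* See Appendix A.2. $\square$

Let $N(n,\lambda,\varepsilon)$ be the least $N$ such that every component as in Definition 4 with gain $\lambda$, whatever $p$ and $U$, has an $\varepsilon$-stable abstraction with at most $N$ states.

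### 4.2 Stable bisimilar composition

The abstract state is a word $s=(s_1,\dots,s_L)$ with digits $s_d\in\{-1,1\}^n$. For $0\le d\le L$, put

$$
c_d(s)=(1-\rho)\sum_{e=1}^d\rho^{e-1}s_e,\qquad B_d(s)=c_d(s)+\rho^d[-1,1]^n.
$$

These cubes are nested, and $B_0(s)=[-1,1]^n$. Since $\rho>1/2$, the $2^n$ choices of $s_d$ give cubes that cover $B_{d-1}(s)$.

The output is $c_L(s)$. Given the words $\hat w$ at the ports, the successor $s^+$ is computed for $d=1,\dots,L$ by

$$
s_d^+=\operatorname{sgn}\Big(f\big(c_{d-1}(s),c_{d-1}(\hat w),u\big)-c_{d-1}(s^+)\Big),\tag{1}
$$

where $c_{d-1}$ is applied to each port. For $s\ne s'$ with a longest common prefix of length $j$, set $\mathbf d(s,s')=2\rho^j$. This defines a metric that dominates the distance between outputs. Tuples of words carry the maximum metric.

**Theorem 1.** Consider any network of possibly different components satisfying Assumption 1. Replace each component by (1), which has $2^{nL}<2^n\varepsilon^{-n\alpha}$ states in dimension $n$. Then:

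- (i) the abstract network is $\varepsilon$-bisimilar to the concrete one;
- (ii) each abstract component has gain $\rho<1$ with respect to $\mathbf d$;
- (iii) the abstract network is $\delta$-ISS with $\beta(r,k)=\rho^kr$ and $\gamma(r)=2r$, and has merging time at most $L$.

*Proof.* Relate a concrete and an abstract network state if $x\in B_L(s)$ at every node. Conditions (i) and (ii) of Definition 2 follow from the covering property and $\rho^L\le\varepsilon$.

For condition (iii), fix a node and let $y=f(x,w,u)$. We show $y\in B_d(s^+)$ by induction on $d$, the case $d=0$ being clear. Nestedness and Assumption 1 give

$$
\big\|y-f(c_{d-1}(s),c_{d-1}(\hat w),u)\big\|\le\lambda\rho^{d-1}.\tag{2}
$$

Consider a coordinate in which $s_d^+=1$. By (1), (2) and the induction hypothesis, that coordinate of $y-c_{d-1}(s^+)$ lies in $[-\lambda\rho^{d-1},\rho^{d-1}]$. This interval has centre $(1-\rho)\rho^{d-1}$ and radius $\rho^d$. The case $s_d^+=-1$ is symmetric. Hence $y\in B_d(s^+)$, which proves (i).

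By (1), the first $j+1$ digits of $s^+$ depend only on $u$ and the first $j$ digits of $s$ and $\hat w$. This proves (ii). It also shows that, under equal inputs, network distances contract by $\rho$ at each step and vanish after $L$ steps. Under unequal inputs they are at most $2$. This proves (iii). $\square$

**Remark 1.** For $k\ge L$, the abstract state of a node is exactly a function of the last $L$ inputs at nodes fewer than $L$ edges upstream. For rational $\lambda$, the map $c_L$ is injective, because a nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. The abstract states are then points of the cube, the output map is the identity, and the composition is exact.

**Remark 2.** Redundant expansions in a non-integer base tolerate imprecise comparisons (Daubechies et al., 2006), and redundant digits of convergent iterations can stabilize (McInerney, 2022). Encoding iterates by shrinking corrections appears in Tsitsiklis and Luo (1987). Awerbuch and Varghese (1991) make a distributed computation forget its initial state by storing all its rounds. Here that would cost on the order of $n\lceil K\rceil\log(1/((1-\lambda)\varepsilon))$ bits. Rule (1) combines these ideas and uses $nL$ bits.

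### 4.3 Optimality of the construction

**Theorem 2.** For every $n\ge1$ and $\lambda,\varepsilon\in(0,1)$, there is a piecewise affine component of dimension $n$ and gain $\lambda$ all of whose $\varepsilon$-faithful abstractions have at least $\varepsilon^{-n\alpha}$ states. Its number of ports and its input set depend on $n,\lambda,\varepsilon$. Consequently,

$$
\varepsilon^{-n\alpha}\le N(n,\lambda,\varepsilon)\le 2^{nL}<2^n\varepsilon^{-n\alpha},
$$

and $N(n,\lambda,\varepsilon)=2^{nL}$ whenever $\varepsilon=\rho^L$.

The proof uses two lemmas. The first shows that unique equilibria force a hierarchy of resolutions on any abstraction.

Call a component a *gate* if $f=f(w,u)$ does not depend on its own state, and there are inputs $u^\pm$ for which $f=\pm(1,\dots,1)$ when every port carries $\pm(1,\dots,1)$. An abstraction of a gate may still depend on its own state.

Given a faithful abstraction, let $Z$ be the set of *signals*. These are the pairs $(x,q)$ of concrete and abstract equilibrium values at some node of some network under some constant input. Let $Q_*\subseteq Q$ be the set of abstract states occurring in $Z$.

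**Lemma 1.** Consider an $\varepsilon$-faithful abstraction of a gate. There are maps $g_u:Q_*^p\to Q_*$ such that

$$
(x_1,q_1),\dots,(x_p,q_p)\in Z\ \Longrightarrow\ \big(f(x_1,\dots,x_p,u),\,g_u(q_1,\dots,q_p)\big)\in Z.
$$

There are also equivalence relations $\equiv_\omega$ on $Q_*$, for $\omega\in[2\varepsilon,2)$, which become coarser as $\omega$ grows and satisfy the following.

- (a) If $(x,q),(x',q')\in Z$ and $q\equiv_\omega q'$, then $\|x-x'\|\le\omega$.
- (b) Replacing arguments of $g_u$ by $\equiv_\omega$-equivalent ones preserves the $\equiv_\omega$-class of its value.
- (c) There are signals $z_\omega^\pm=(x^\pm,q^\pm)$ and a coordinate $j$ with $x_j^+-x_j^->\omega$, such that exchanging $q^+$ and $q^-$ in any arguments of any $g_u$ preserves the $\equiv_\omega$-class of its value.

*Proof.* Take disjoint networks realizing the signals $(x_r,q_r)$, and add a node that reads them and has input $u$. The abstract equilibria of the new network correspond to the solutions of $q\in\hat\Delta(q,(q_1,\dots,q_p),u)$. By faithfulness there is exactly one solution. It defines $g_u(q_1,\dots,q_p)$.

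Call a map $Q_*\to Q_*$ *elementary* if it is obtained by fixing all but one argument of some $g_u$. Write $q\sim_m q'$ if every composition of $m$ elementary maps takes the same value at $q$ and $q'$. Then $\sim_0$ is equality and $\sim_m$ refines $\sim_{m+1}$. Moreover,

$$
q\sim_{m+1}q'\ \Longrightarrow\ \tau(q)\sim_m\tau(q')\quad\text{for every elementary }\tau.\tag{3}
$$

We claim that $\sim_m$ has a single class for $m\ge|Q|^2$. Otherwise some sequence of $m$ elementary maps keeps two states distinct, and an ordered pair of distinct states repeats along it. Some composition $\tau_e\circ\dots\circ\tau_1$ therefore fixes two distinct states.

Build a ring of $e$ nodes. Node $i$ has the external input of $\tau_i$ and reads its predecessor at the free port of $\tau_i$. Its other ports read separate networks realizing the fixed arguments. Each of the two fixed states propagates around the ring to an equilibrium. This contradicts faithfulness and proves the claim.

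Let $D_m$ be the supremum of $\|x-x'\|$ over signals $(x,q),(x',q')$ with $q\sim_m q'$. The sequence $D_m$ is nondecreasing, and $D_0\le2\varepsilon$ by faithfulness. By the claim and the definition of a gate, $D_m=2$ for large $m$.

Let $m(\omega)$ be the largest $m$ with $D_m\le\omega$, and let $\equiv_\omega$ be $\sim_{m(\omega)}$. Then (a) holds. Property (b) follows from (3) by changing one argument at a time. Finally, $D_{m(\omega)+1}>\omega$ supplies two signals more than $\omega$ apart with $q^+\sim_{m(\omega)+1}q^-$, and (3) gives (c). $\square$

The second lemma provides a measure of size for subsets of $\mathbb Z^n$. Put $\kappa=3/(1-\lambda)$ and $\varphi_t(\ell)=(\ell+t+\kappa)^\alpha$ for integers $t\ge0$. For finitely supported $\psi:\mathbb Z\to[0,\infty)$, define

$$
|\psi|_t=\inf\Big\{\sum_I v_I\,\varphi_t(|I|)\ :\ v_I\ge0,\ \sum_Iv_I\mathbf 1_I\ge\psi\Big\},
$$

where the sums are finite and run over nonempty integer intervals.

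For $\psi$ on $\mathbb Z^n$, define recursively $|\psi|_t=|\chi|_t$, where $\chi(a)=|\psi(a,\cdot)|_t$. These functionals are monotone, subadditive and positively homogeneous. If $A$ lies in a cube with $\ell$ points per side, then

$$
|\mathbf 1_A|_t\le\varphi_t(\ell)^n,\tag{4}
$$

with equality when $A$ is a point and $\ell=1$. Write $\psi^+(a)=\max_{\sigma\in\{0,1\}^n}\psi(a-\sigma)$.

**Lemma 2.** Let $t\ge1$, and let $\psi$ be supported in a cube with $\ell$ points per side, where $\lambda\ell\le(1-\lambda)t+2$. Then $|\psi^+|_{t-1}\ge|\psi|_t$.

*Proof.* First let $n=1$, and put $t'=t-1+\kappa$. The hypothesis says $\lambda(\ell+1)\le(1-\lambda)t'$. For $\ell'=\ell_1+\ell_2\le\ell+1$ we thus have $t'\ge\lambda(\ell'+t')$, and so $\ell'/2+t'\ge\rho(\ell'+t')$. Convexity and $2\rho^\alpha=1$ give

$$
\varphi_{t-1}(\ell_1)+\varphi_{t-1}(\ell_2)\ge2(\ell'/2+t')^\alpha\ge\varphi_{t-1}(\ell').\tag{5}
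$$

In computing $|\psi^+|_{t-1}$, we may intersect all intervals with a fixed interval of $\ell+1$ points containing the support of $\psi^+$. The infimum is then attained. Among the minimizers, choose one with least total weight $\sum_Iv_I$.

Suppose that one interval of positive weight ends at $a$ and another starts at $a+1$. Move an equal amount of weight from both to their union. This preserves the cover, does not raise the cost by (5), and lowers the total weight. So there is no such pair.

It follows that the intervals containing both $a$ and $a+1$ are either all those containing $a$ or all those containing $a+1$. Their weight is therefore at least $\min\{\psi^+(a),\psi^+(a+1)\}\ge\psi(a)$. Deleting the right endpoint of every interval, and discarding singletons, thus gives a cover of $\psi$. Since $\varphi_t(|I|-1)=\varphi_{t-1}(|I|)$, the inequality follows.

For $n>1$, let $\chi(a)=|\psi(a,\cdot)|_t$. By monotonicity and induction on $n$,

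$$
|\psi^+(a,\cdot)|_{t-1}\ge\max\{\chi(a),\chi(a-1)\}=\chi^+(a).
$$

Now apply the one-dimensional case to $\chi$. $\square$

*Proof of Theorem 2.* The upper bound is Theorem 1. By Proposition 2, it remains to construct the component.

*Step 1: the component.* Let $P$ be a large integer, $\eta=2/P$, and $T$ the largest integer less than $\lambda(P-1)$. The ports are $w_{t,i}\in[-1,1]^n$, for $1\le t\le T$ and $1\le i\le n$. An external input consists of a vector $b\in\{0,\dots,P-T\}^n$ and, for each $t$, a coordinate $j_t$ and a threshold $\theta_t\in\{-1,-1+\eta,\dots,1\}$. Set $y_{0,i}=0$ and

$$
y_{t,i}=\operatorname{med}\Big(y_{t-1,i},\ y_{t-1,i}+\eta,\ \lambda\big((w_{t,i})_{j_t}-\theta_t\big)\Big),\qquad f_i(w,u)=-1+\eta b_i+y_{T,i}.\tag{6}
$$

We have $0\le y_{t,i}\le t\eta$, so $f$ maps into the cube. The median is 1-Lipschitz in the infinity norm, so $f$ has gain $\lambda$.

Stage $t$ adds $0$ if the third argument of its median is at most $0$. It adds $\eta$ if that argument is at least $t\eta$. The inputs with $b_i=0$, $\theta_t=1$ and with $b_i=P-T$, $\theta_t=-1$ therefore show that the component is a gate.

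*Step 2: a family of signals.* Fix an $\varepsilon$-faithful abstraction with state set $Q$. Put

$$
\omega_t=\max\{2\varepsilon,\ \eta(t/\lambda+1)\}<2,\qquad1\le t\le T.
$$

For each $t$, take the signals $z^\pm_{\omega_t}$ and the coordinate $j_t$ given by Lemma 1(c). Let $\theta_t$ be the least threshold not below $x^-_{j_t}$. Then $\lambda(x^-_{j_t}-\theta_t)\le0$, while $\lambda(x^+_{j_t}-\theta_t)>\lambda(\omega_t-\eta)\ge t\eta$.

For $\sigma=(\sigma_1,\dots,\sigma_T)$ with $\sigma_t\in\{0,1\}^n$, feed port $(t,i)$ with $z^+_{\omega_t}$ if $\sigma_{t,i}=1$, and with $z^-_{\omega_t}$ otherwise. This produces a signal $(x(b,\sigma),q(b,\sigma))$ with

$$
x_i(b,\sigma)=-1+\eta\Big(b_i+\sum_{t}\sigma_{t,i}\Big).
$$

By Lemma 1(c) and the nesting of the relations,

$$
\text{changing }\sigma_1,\dots,\sigma_t\text{ preserves the }\equiv_{\omega_t}\text{-class of }q(b,\sigma).\tag{7}
$$

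*Step 3: positions within a class.* Let $t_0=\lceil\lambda\varepsilon P\rceil$, and take $P$ large enough that $t_0\le T$. For $t_0\le t\le T$ we have $\omega_t=\eta(t/\lambda+1)$. For each class $C$ of $\equiv_{\omega_t}$, define

$$
A_t(C)=\Big\{b+\sum_{e>t}\sigma_e\ :\ q(b,\sigma)\in C\Big\}\subseteq\mathbb Z^n.
$$

Let $a,a'\in A_t(C)$. Set $\sigma_1,\dots,\sigma_t$ to all ones in a representative of $a$, and to all zeros in a representative of $a'$. By (7) both abstract states stay in $C$. Lemma 1(a) then gives $\eta(a_i+t-a_i')\le\omega_t$ for all $i$. Thus

$$
A_t(C)\text{ lies in a cube with at most }t/\lambda-t+2\text{ points per side.}\tag{8}
$$

By (7), $\sigma_t$ can be chosen freely within $C$. Hence, for $t>t_0$,

$$
A_t(C)+\{0,1\}^n\subseteq\bigcup_{C'\subseteq C}A_{t-1}(C'),\tag{9}
$$

where $C'$ runs over the classes of $\equiv_{\omega_{t-1}}$ contained in $C$.

*Step 4: counting.* Put $V_t=\sum_C|\mathbf 1_{A_t(C)}|_t$. By (8), Lemma 2 applies to each $\mathbf 1_{A_t(C)}$. With (9) and subadditivity, it gives $V_{t-1}\ge V_t$ for $t_0<t\le T$.

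The sets $A_T(C)$ cover $\{0,\dots,P-T\}^n$. Apply Lemma 2 to the indicator of $\{0,\dots,P-t\}^n$ for $t=P,P-1,\dots,T+1$. Its hypothesis reads $\lambda(P+1)\le t+2$, and holds because $t\ge\lambda(P-1)$. We obtain $V_T\ge\varphi_P(1)^n\ge P^{n\alpha}$.

At level $t_0$ there are at most $|Q|$ classes. By (4) and (8),

$$
P^{n\alpha}\le V_{t_0}\le|Q|\,(t_0/\lambda+2+\kappa)^{n\alpha},
\qquad\text{so}\qquad
|Q|\ge\Big(\varepsilon+\frac{1/\lambda+2+\kappa}{P}\Big)^{-n\alpha}.
$$

Choose $P$, depending only on $n,\lambda,\varepsilon$, so that the last expression exceeds $\lceil\varepsilon^{-n\alpha}\rceil-1$. Since $|Q|$ is an integer, $|Q|\ge\varepsilon^{-n\alpha}$. If $\varepsilon=\rho^L$, this number equals $2^{nL}$. $\square$

**Remark 3.** The lower bounds of Delimpaltadakis and Gleizer (2025) measure how many states are needed to cover the trajectories of a system. Theorem 2 concerns a different obstruction. Rounding to a grid with $\lceil1/((1-\lambda)\varepsilon)\rceil^n$ points already gives $\varepsilon$-bisimilar networks for every component of gain $\lambda$. The remaining states are needed only to make equilibria unique.

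### 4.4 Components with three internal inputs

Most of the cost is already present in the scalar component

$$
x^+=\operatorname{sat}\big(\lambda\operatorname{med}(w_1,w_2,w_3)+u\big),\qquad u\in\eta\mathbb Z\cap[-2,2],\quad\eta=(1-\lambda)\varepsilon.\tag{10}
$$

**Theorem 3.** Let $\lambda\ge1/2$ and $K\ge2$. Every $\varepsilon$-faithful abstraction of (10) satisfies

$$
\log_2|Q|\ge\frac{K}{2\log_2K+4}.
$$

For comparison, Theorem 1 uses $L=O(K)$ bits in this range.

*Proof.* The component is a gate, so Lemma 1 applies. Let $r\ge0$ be the largest integer with $(r+2)2^r\le K$, and put $R=2^r$. Then $2(r+3)R>K$ and $r+1\le\log_2K$. It therefore suffices to exhibit $2^R$ distinct abstract states.

Put $\omega_j=2\lambda^{(r+2)j}$, so that $\omega_j\in[2\varepsilon,2)$ for $1\le j\le R$. Fix an interval $J_0\subseteq[-1,1]$ of length $2\lambda-\eta$. Consider the $2^R$ chains $J_0\supset J_1\supset\dots\supset J_R$ in which $J_j$ has length $\lambda\omega_j-\eta>0$ and shares either its left or its right endpoint with $J_{j-1}$. We build one network for each chain.

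Write $z^\pm_{\omega_j}=(x_j^\pm,q_j^\pm)$. Let $u_j$ be the largest multiple of $\eta$ with $\lambda x_j^-+u_j\le\min J_j$. It lies in $[-2,2]$. The first layer of the network has two nodes for each $j$, both with input $u_j$. One reads $z^-_{\omega_j}$ at all three ports and has value $a_j\le\min J_j$. The other reads $z^+_{\omega_j}$ and has value $b_j\ge\max J_j$, because $x_j^+-x_j^->\omega_j$.

Let $\pi_{a,b}=\operatorname{med}(a,b,\cdot)$. Monotone maps commute with the median, which gives

$$
\pi_{a,b}\circ\pi_{a',b'}=\pi_{\pi_{a,b}(a'),\,\pi_{a,b}(b')}.
$$

One layer of nodes with zero input can thus merge adjacent pairs $(a,b)$ and $(a',b')$, scaling all values by $\lambda$. After $r$ such layers, one node has the value

$$
\lambda^r\,\pi_{a_1,b_1}\circ\dots\circ\pi_{a_{R-1},b_{R-1}}(a_R).
$$

Assign the abstract state of this node to the chain.

Now feed both first-layer nodes of index $j$ with $z^+_{\omega_j}$. The maps of index less than $j$ are monotone and fix $J_j$ pointwise, so the final value becomes at least $\lambda^r\max J_j$. Feeding both with $z^-_{\omega_j}$ makes it at most $\lambda^r\min J_j$. By Lemma 1(c) and (b), neither change alters the $\equiv_{\omega_j}$-class of the final state.

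Suppose that two chains receive the same state and first differ at index $j$. Apply the first change to the right-aligned chain and the second to the left-aligned one. We obtain $\equiv_{\omega_j}$-equivalent signals whose values differ by at least

$$
\lambda^r(\lambda\omega_{j-1}-\eta)=\omega_j/\lambda-\lambda^r\eta>\omega_j.
$$

This contradicts Lemma 1(a). $\square$

Definition 4 uses one abstraction for every occurrence of a component. Tailoring the abstractions to the network does not help, provided that the merging time stays bounded, as it does in Theorem 1.

**Proposition 3.** Let $\Sigma$ be the component of Theorem 2 or Theorem 3, and let $N_0,L_0$ be integers. Suppose that every network of copies of $\Sigma$ is $\varepsilon$-bisimilar to an identically wired network of deterministic abstract components, with at most $N_0$ states each and overall merging time at most $L_0$. These components may depend on the node and on the network. Then $N_0$ satisfies the lower bound on $|Q|$ in that theorem.

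*Proof.* See Appendix A.3. $\square$

### 4.5 Comparison with monolithic abstractions

**Theorem 4.** Let $x^+=f(x,u)$ be a closed system on $[-1,1]^n$ with gain $\lambda$ and finite input set $U$. For every integer $m\ge1$, it is $\varepsilon$-bisimilar to a finite $\delta$-ISS system with at most

$$
m\,(m+\lceil K\rceil+1)\,|U|^{5m}\,2^n\,\varepsilon^{-n\alpha(\lambda^m)}
$$

states. In particular, for a fixed system, $\varepsilon^{-n}(\ln(1/\varepsilon))^{O(1)}$ states suffice as $\varepsilon\to0$.

*Proof.* See Appendix A.4. $\square$

**Remark 4.** At least $\varepsilon^{-n}$ states are needed to cover the cube, so the exponent $n$ is optimal. Theorems 3 and 4 also separate the two approaches on the same networks. Fix $\varepsilon$, let $\lambda\to1$, and write $G=1/(1-\lambda)$. An $\varepsilon$-stable abstraction of (10) needs $\Omega(G/\log G)$ bits per node. With $m=\lceil\sqrt G\rceil$, Theorem 4 gives every network of these components a monolithic $\delta$-ISS abstraction with $O(\sqrt G\log G)$ bits per node.

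## 5. Case study: Traffic flow on a ring road

### 5.1 Model description

Take the road sections of Belamfedel Alaoui et al. (2022), with length $0.25$ km, speed $70$ km/h and exit ratio $1/4$. Arrange any number of them in a ring and sample every five seconds:

$$
x_i^+=\tfrac{13}{36}x_i+\tfrac7{18}x_{i-1}+8u_i,\qquad u_i\in\{0,1\}.
$$

The range $[0,32]$ is invariant and the gain is $\lambda=3/4$. After rescaling to $[-1,1]$, a precision of one vehicle corresponds to $\varepsilon=1/16$.

### 5.2 Abstractions

Rounding to multiples of $1/2$ attains this precision with $65$ states per section. When all lights are red ($u_i=0$), both $x_i\equiv0$ and $x_i\equiv1/2$ are abstract equilibria, since $3/8$ rounds to $1/2$. The grid model is therefore not $\delta$-ISS.

Theorem 1 gives $\rho=7/8$ and $L=21$. Each section stores $21$ bits, whatever the length of the ring. Any two copies of the composed abstraction agree exactly after $21$ steps with common inputs. Under red lights, the only equilibrium has all digits equal to $-1$. By comparison, truncating the input history at the horizon $\lceil K\rceil=10$ makes the output of one section of a long ring depend on $1+2+\dots+10=55$ input bits. We do not claim that $21$ bits are necessary for this linear model.

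## 6. Conclusion

For Lipschitz small-gain components on a cube with finite input sets, compositional abstraction can preserve incremental stability. The optimal worst-case local size is $\varepsilon^{-n/(1-\log_2(1+\lambda))}$ up to a factor $2^n$, and exactly this at a geometric sequence of precisions. The lower bound already follows from unique and accurate equilibria, and it does not apply to monolithic abstractions. The optimal size remains open for a bounded number of ports, where a logarithmic gap in the number of bits remains, and for linear components.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We may assume that there are at least two states. Let $D$ and $d_0$ be the largest and the smallest positive distance between states. If the system is $\delta$-ISS, any $k$ with $\beta(D,k)<d_0$ bounds the merging time. Conversely, if the merging time is $k_0$, take $\beta(r,k)=(D/d_0)2^{k_0-k}r$ and $\gamma(r)=Dr$.

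For a constant input, the transition map $F$ has a constant iterate $F^{k_0}\equiv q$. Then $F(q)=F^{k_0}(F(q))=q$, and every fixed point equals $q$. $\square$

### A.2 Proof of Proposition 2

Start from related states and apply a constant input. The concrete trajectory converges to its equilibrium. By Proposition 1, the abstract trajectory reaches the unique abstract equilibrium. Their outputs remain within $\varepsilon$, and so do their limits. $\square$

### A.3 Proof of Proposition 3

We establish a version of Lemma 1 with several state sets.

Build a countable network as follows. Start with infinitely many *sources*, each reading itself at all ports. Then repeatedly add, for each ordered $p$-tuple of existing nodes, a node reading that tuple. Every node has a finite upstream set, in which we include the node itself. The network is therefore an increasing union of finite networks.

Up to naming of states, there are finitely many local transition tables with at most $N_0$ states per node. A diagonal argument thus assigns tables to all nodes so that, on each finite upstream-closed set, they are the restriction of an abstraction given by the hypothesis. Each restriction has merging time at most $L_0$. As in Proposition 2, two equilibria with the same abstract state at a node have concrete values there within $2\varepsilon$.

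Call a node *tree-like* if it is a source, or if its $p$ neighbours are tree-like and have pairwise disjoint upstream sets. Its *type* is its upstream tree, labelled by the tables. A type is *recurrent* if it has infinitely many pairwise disjoint occurrences. By the pigeonhole principle, some source type is recurrent. Given any $p$ recurrent types, we can choose infinitely many disjoint tuples of their occurrences. By the pigeonhole principle again, some recurrent type has these $p$ types as the subtrees of its root.

For a recurrent type $v$, let $Z_v$ be the set of equilibrium pairs at its root, and let $Q_v$ be the set of their abstract states. Then $|Q_v|\le N_0$, and $Z_v$ contains the concrete values $\pm(1,\dots,1)$. If $v$ has subtrees $v_1,\dots,v_p$, their inputs can be chosen independently. Uniqueness of equilibria then gives maps $g_u^v:\prod_rQ_{v_r}\to Q_v$, as in Lemma 1.

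Define elementary maps between recurrent types, and the relations $\sim_m$ on each $Q_v$, as before. The equilibrium state of a root equals its state at time $L_0$ from a fixed initial state. That state does not depend on inputs at depth $L_0$ or more. Hence $\sim_{L_0}$ has a single class on each $Q_v$.

Define $D_m$ with an additional supremum over recurrent types. The last paragraph of the proof of Lemma 1 now gives (a), (b) and (c), with the two signals in (c) belonging to the same type.

In the proofs of Theorems 2 and 3, unfold the networks into trees by duplicating shared nodes. Assign a recurrent type to each added node, once and for all. The networks being compared then differ only in their constant inputs. All the states counted lie in one set $Q_v$, and both proofs apply unchanged. $\square$

### A.4 Proof of Theorem 4

We apply (1) to blocks of at least $m$ steps. A free-running clock would never forget its phase, so the blocks are derived from the input, in the spirit of the marker lemma of Krieger (1982). We use the theorem of Fine and Wilf (1965): a word with periods $a$ and $b$, and length at least $a+b$, has period $\gcd(a,b)$.

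*Cuts.* Extend the input to negative times by a fixed letter. Call a word of length $3m$ *flat* if it has a period at most $m$. Give all flat words the number $0$, and the other words distinct positive numbers. Let $\nu(k)$ be the number of the window $u(k-3m)\cdots u(k-1)$.

Call $k$ an *anchor* if $\nu(k)\le\nu(k')$ whenever $|k'-k|\le m$. From any other time, a move of at most $m$ lowers $\nu$. Every time is therefore within $m|U|^{3m}$ of an anchor.

At time $k$, the last $5m$ inputs decide whether $k-m$ is an anchor. If it is, reset a counter to $0$. Otherwise increase the counter by one. If the counter reaches $m$, call $k$ a *cut* and reset it. Time $0$ is a cut, with counter $0$. Cuts are at least $m$ apart.

*Recovering a block.* Let $k_0$ be the last cut before $k$. We claim that $u(k_0)\cdots u(k-1)$ is determined by its length and the last $5m$ inputs. This is clear if $k-k_0\le5m$.

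Otherwise, the counter has not reached $m$ strictly between $k_0$ and $k$. So there is a sequence of anchors with gaps at most $m$, starting no later than $k_0$ and ending no earlier than $k-2m$. Consecutive anchors in it have equal numbers. Their windows are thus flat, since equal windows at a shift of at most $m$ are flat. They overlap in at least $2m$ letters, so by Fine–Wilf they have the same least period.

Hence $u(k_0)\cdots u(k-2m-1)$ has a period at most $m$. Its last $3m$ letters are among the stored inputs. By Fine–Wilf again, it is their backward extension by their least period. This proves the claim.

*The abstraction.* Let $\bar\rho$ and $\bar L$ be the values of $\rho$ and $L$ for gain $\lambda^m$, and use them to define $c_d$ and $B_d$. Put $\bar K=m+\lceil K\rceil$. The state consists of:

- the last $5m$ inputs;
- the counter;
- the time $\ell$ since the last cut, capped at $\bar K$;
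- a word $s$ of $\bar L$ digits.

This gives the stated number of states.

Let $F$ be the composition of the maps $f(\cdot,u)$ along the last $\ell$ inputs, which can be recovered as above. When $\ell=\bar K$, replace $F$ by the constant $F(0)$ and overwrite $s$ by a fixed word. The output is $F(c_{\bar L}(s))$. At a cut, update $s$ by (1), with the map $F$ of the completed block in place of $f$, and set $\ell=0$.

Start at time $0$ with $\ell=0$ and any $s$ such that $x(0)\in B_{\bar L}(s)$. Keep only the abstract states reachable in this way. Relate the concrete and abstract states reached under the same inputs.

*Precision.* Suppose that the concrete state at the last cut lay in $B_{\bar L}(s)$. For $0\le d\le\bar L$,

$$
\|x(k)-F(c_d(s))\|\le
\begin{cases}\lambda^\ell\bar\rho^{\,d},&\ell<\bar K,\\ \lambda^{\bar K}\le\lambda^m\varepsilon,&\ell=\bar K.\end{cases}
$$

Taking $d=\bar L$ bounds the output error by $\varepsilon$. A completed block has $\ell\ge m$, and $\varepsilon<\bar\rho^{\,\bar L-1}$. So at a cut, both bounds are at most $\lambda^m\bar\rho^{\,d}$ for $d<\bar L$. This is (2) for gain $\lambda^m$, and the induction in Theorem 1 gives $x(k)\in B_{\bar L}(s^+)$. The two systems are therefore $\varepsilon$-bisimilar.

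*Stability.* Drive two abstract states with the same input. Their stored inputs agree after $5m$ steps. Within a bounded further time an anchor resets both counters, after which their cuts agree. After $\bar K$ more steps their values of $\ell$ agree.

From then on, every $\bar K$ steps contain either an overwrite, which makes the two words equal, or a cut, which makes one more digit agree. The merging time is thus finite, and Proposition 1 applies.

Finally, fix the system and take $m=\lceil\ln\ln(1/\varepsilon)/\ln(1/\lambda)\rceil$ for small $\varepsilon$. Then $\alpha(\lambda^m)=1+O(1/\ln(1/\varepsilon))$, so $\varepsilon^{-n\alpha(\lambda^m)}=O(\varepsilon^{-n})$. The remaining factors are bounded by a power of $\ln(1/\varepsilon)$. $\square$
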